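# On Pazy's trichotomy and cosmic convergence in reflexive Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bauschke, Douglas and Moursi conjectured that the normalized iterates of a fixed-point free nonexpansive mapping converge, and they asked what happens in infinite dimensions. In Hilbert space the conjecture is false, and the iterates need not even tend to infinity. We show that these failures are exceptional. For a generic equivalent norm on any separable infinite-dimensional reflexive space, every fixed-point free nonexpansive self-mapping of the space has iterates that tend to infinity and whose directions converge strongly. No nonreflexive space admits a norm with this property.

## 1 Introduction

Throughout, $X$ is a separable infinite-dimensional real Banach space with dual $X^*$ and pairing $\langle\cdot,\cdot\rangle$. We write $\mathcal N$ for the set of equivalent norms on $X$, with the topology of uniform convergence on bounded sets. It is an open subset of the complete metric space of continuous seminorms, hence a Baire space. A property holds for a *generic* norm if it holds on a dense $G_\delta$ subset of $\mathcal N$.

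Given $\|\cdot\|\in\mathcal N$ and a mapping $T\colon X\to X$ that is nonexpansive for this norm, set

$$\boxed{\ \tau:=\inf_{x\in X}\|x-Tx\|,\qquad Q_n(x):=\frac{T^nx}{\|T^nx\|}\quad\text{if }T^nx\neq0.\ }$$

Our starting point is the following finite-dimensional statement, in the same notation.

**Fact 1.1 (Pazy's trichotomy; see [14], [1]).** *A nonexpansive self-mapping $T$ of a Euclidean space satisfies exactly one of the following:*

1. *$\operatorname{Fix}T\ne\varnothing$, and all orbits are bounded.*
2. *$\operatorname{Fix}T=\varnothing$, $\tau=0$, and $\|T^nx\|\to\infty$ and $T^nx/n\to0$ for every $x$.*
3. *$\tau>0$, and $T^nx/n$ converges to a vector of norm $\tau$ that does not depend on $x$.*

Bauschke, Douglas and Moursi [1] call convergence of $(Q_n(x))$ *cosmic convergence*. It is automatic in case 3. They conjectured it in case 2 and raised the question of infinite-dimensional spaces; see also Karlsson [11, Problem 4.6].

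Three obstructions are now known.

- Ryu [16] constructed a proximity operator on $\mathbb R^2$ for which $(Q_n(x))$ oscillates.
- He also gave a firmly nonexpansive mapping on $\ell^2$ with $Q_n(x)\rightharpoonup0$, so that there is no strong cluster point.
- Edelstein's isometry of $\ell^2$ [6] has unbounded orbits that return infinitely often to a bounded set. Hence the trichotomy itself fails in $\ell^2$, as Gutiérrez and Karlsson [9] point out.

On the positive side, Kohlberg and Neyman [12] settled case 3 in Banach spaces. In case 2 the general results give a linear or metric functional that is monotone or divergent along orbits [8, 9, 13, 16], but not convergence. Ryu nevertheless expects cosmic convergence to be the usual behaviour [16, Section 6].

*We prove that if $X$ is reflexive, then for a generic norm both the trichotomy and strong cosmic convergence hold for all nonexpansive mappings $T\colon X\to X$ at once (Theorem 2.11). Conversely, the existence of one such norm forces $X$ to be reflexive (Theorem 2.14).*

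In particular, an arbitrarily small change of the norm of $\ell^2$ removes all three obstructions. No compactness, smoothness or asymptotic regularity of $T$ is assumed. We know of no earlier infinite-dimensional space in which either the trichotomy or the conjecture was shown to hold for all $T$.

The proof exploits the fact that a generic norm, although smooth, is very well approximated by norms with creases. One kind of crease prevents $T$ from having two directions of escape. A second kind prevents escape along a weakly null sequence of directions.

There are precedents for rigidity of this sort. Bosznay and Garay [3] showed that a generic norm in finite dimension has no norm-one projections of rank at least two other than the identity. A recent renorming of $c_0$ [17] forces nonexpansive mappings with large fixed point sets to be the identity. Our reference for renorming theory is [5].

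## 2 Results

In Sections 2.1–2.4 we assume that

$$\boxed{\ X\text{ is reflexive.}\ }$$

### 2.1 Generic norms

If $N=\|\cdot\|$ is Gâteaux differentiable away from $0$, its duality mapping is $Jx:=N(x)\nabla N(x)$, with $J0:=0$. We call such a norm *regular* if the following hold for all bounded sequences:

- **(R1)** If $\limsup\|x_n\|\le\|x\|$ and $\liminf\langle x_n-x,Jx\rangle\ge0$, then $x_n\to x$.
- **(R2)** If $\limsup\|x_n\|\le r$, $\limsup\|y_n\|\le r$ and $\|x_n+y_n\|\to2r$, then $x_n-y_n\rightharpoonup0$.
- **(R3)** If $x_n-y_n\to0$, then $Jx_n-Jy_n\rightharpoonup0$.

A regular norm is strictly convex by (R2). Hence $J\colon X\to X^*$ is a bijection, and $J(tx)=tJx$ for $t\in\mathbb R$. By (R3), for each $a\in X$ the function $\langle a,\nabla N(\cdot)\rangle$ is uniformly continuous on bounded sets that stay away from $0$.

The first lemma uses the method of Fabian, Zajíček and Zizler [7].

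**Lemma 2.1.** *A generic norm is regular.*

*Proof.* For a continuous seminorm $p$, put
$$\Delta_p(x,y):=2p(x)^2+2p(y)^2-p(x+y)^2\ge0.$$
Fix $p$, a ball $B$ centred at $0$, and $k\ge1$. Consider the norms $N$ for which $\Delta_N$ has a positive lower bound on $\{(x,y)\in B\times B:\Delta_p(x,y)\ge1/k\}$. They form an open set. This set is dense, because it contains $(N_0^2+cp^2)^{1/2}$ for all $N_0\in\mathcal N$ and $c>0$. Thus, for generic $N$ and all bounded sequences,
$$\Delta_N(x_n,y_n)\to0\quad\Longrightarrow\quad\Delta_p(x_n,y_n)\to0.\tag{1}$$

Take $p=|f|$, with $f$ in a countable dense subset of $X^*$. Since $\Delta_{|f|}(x,y)=f(x-y)^2$, a generic norm satisfies (R2).

The same argument applies to $X^*$, and $N\mapsto N^*$ is a homeomorphism between the two spaces of norms. So, for generic $N$, the dual norm also satisfies (R2), and in particular $N$ is Gâteaux differentiable away from $0$. If $x_n-y_n\to0$ and $\|x_n\|\to r$, then evaluation at $x_n$ gives $N^*(Jx_n+Jy_n)\to2r$, whence $Jx_n-Jy_n\rightharpoonup0$. Passing to subsequences yields (R3).

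Finally, let $p$ be an equivalent locally uniformly rotund norm, which exists by Kadec's theorem [5, Chapter II]. This means that $\Delta_p(x_n,x)\to0$ implies $x_n\to x$. The hypotheses of (R1) give $\Delta_N(x_n,x)\to0$, so (1) yields (R1). ∎

Fix a regular reference norm $\rho$ and countable dense sets $D\subseteq X$ and $D^*\subseteq X^*$.

**Lemma 2.2.** *A generic norm is regular and has the following property.*

**(A)** *Let $q\ne0$, let $u_n\rightharpoonup u$, and suppose that $\inf_n\operatorname{dist}(u_n,\mathbb Rq)>0$. Then no finite-dimensional subspace of $X^*$ contains all weak cluster points of all the sequences $(J(q+s_nu_n))$ with $s_n\in[0,1]$.*

*Proof.* **Step 1: an open dense set.** Fix $f\in X^*$, a finite-dimensional subspace $W$ of $X$, and $\eta\in(0,1)$. The function $\ell:=f-\rho$ is concave and positively homogeneous. Let $\Lambda\ge1$ be a $\rho$-Lipschitz constant for both $f$ and $\ell$. Call $(x,y,a)$ a *crossing* if
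$$\rho(x),\rho(y)\le2,\qquad f(x),f(y)\ge\eta,\qquad \ell(x)\le-\eta,\qquad \ell(y)\ge\eta,$$
$$a\in W,\qquad\rho(a)=1,\qquad\ell(a)\ge\eta.$$

Let $U(f,W,\eta)$ be the set of $N\in\mathcal N$ for which there are $t,\sigma>0$ such that every crossing admits $z,z'\in[x,y]$ with
$$N(z+ta)-N(z)+\sigma\le N(z')-N(z'-ta).\tag{2}$$
For fixed $t$, all the points in (2) lie in one bounded set. Hence $U(f,W,\eta)$ is open.

For density, it suffices to show that
$$N:=N_0+c\max\{\rho,|f|\}$$
belongs to $U(f,W,\eta)$ whenever $N_0$ is regular and $c>0$. Let $0<\kappa<\eta/2$ and $t:=\kappa/\Lambda$.

Given a crossing, put $h(s):=\ell(x+s(y-x))$. Choose $0<s<s'<1$ with $h(s)=-\kappa$ and $h(s')=\kappa$, and let $z,z'$ be the corresponding points of $[x,y]$. By concavity,
$$\frac{2\kappa}{s'-s}\ge\frac{h(1)-h(s')}{1-s'}\ge\frac\eta2,$$
so $\rho(z-z')\le16\kappa/\eta$.

All points within $\rho$-distance $t$ of $[x,y]$ lie in $B:=\{\rho\le3,\ f\ge\eta/2\}$. On $B$ we have $N=M+c\ell^+$, where $M:=N_0+c\rho$. The choice of $t$ gives $\ell(z+ta)\le0\le\ell(z'-ta)$. Since $\ell$ is superadditive,
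$$\ell^+(z+ta)-\ell^+(z)=0,\qquad \ell^+(z')-\ell^+(z'-ta)\ge t\ell(a)\ge t\eta.$$

By the mean value theorem,
$$\big(M(z')-M(z'-ta)\big)-\big(M(z+ta)-M(z)\big)=t\langle a,\nabla M(\xi')-\nabla M(\xi)\rangle$$
for some $\xi,\xi'\in B$ with $\rho(\xi-\xi')\le16\kappa/\eta+2t$. The norms $N_0$ and $\rho$ satisfy (R3), and $\dim W<\infty$. So if $\kappa$ is small enough, the right side is at least $-tc\eta/2$ for all crossings simultaneously. Then (2) holds with $\sigma=tc\eta/2$.

If $N\in U(f,W,\eta)$ is regular, then (2) and convexity give $\langle a,\nabla N(z')-\nabla N(z)\rangle\ge\sigma/t$. Therefore
$$\max_{z\in[x,y]}|\langle a,\nabla N(z)\rangle|\ge\frac{\sigma}{2t}\quad\text{for every crossing }(x,y,a).\tag{3}$$

**Step 2: deduction of (A).** Fix a linearly independent sequence $(e_i)$ in $X$. A generic norm $N$ is regular and lies in all the sets $U(f,W,1/k)$ with $f\in D^*$, $W=\operatorname{span}\{e_i,\dots,e_j\}$ and $k\ge2$.

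Suppose that (A) fails for such a norm, and let $F\subseteq X^*$ be the finite-dimensional subspace in question. After rescaling and shortening the segments, we may assume that $\rho(q)=1$ and $\rho(u_n)\le1/2$.

For large $i$, the algebraic span of $e_i,e_{i+1},\dots$ meets $\operatorname{span}\{q,u\}$ only in $0$. Fix such an $i$, and choose $W=\operatorname{span}\{e_i,\dots,e_j\}$ with $\dim W>\dim F$. Pick $a\in W$ with $\rho(a)=1$ that annihilates $F$. Bounded sequences in $X^*$ have weakly convergent subsequences, so
$$\max_{s\in[0,1]}|\langle a,J(q+su_n)\rangle|\to0.\tag{4}$$

Let $g:=\nabla\rho(q)$. We claim that
$$\tfrac12\le g(q+u)<\liminf\rho(q+u_n).$$
Only the strictness needs proof. If equality held, then (R1) for $\rho$ would give $(q+u_n)/\rho(q+u_n)\to q$ along a subsequence. This contradicts $\inf_n\operatorname{dist}(u_n,\mathbb Rq)>0$.

Now consider the open conditions
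$$f(q)>1,\qquad 0<f(q+u)<\liminf\rho(q+u_n),\qquad f(a)>1$$
on $f\in X^*$. The first two hold for $f=(1+\varepsilon)g$ with small $\varepsilon>0$. The third can be arranged independently, because $a\notin\operatorname{span}\{q,u\}$. Hence some $f\in D^*$ satisfies all three. For a suitable $\eta=1/k$, the triple $(q+u_n,q,a)$ is then a crossing for all large $n$. Thus (3) contradicts (4). ∎

**Lemma 2.3.** *A generic norm has the following property.*

**(B)** *For every $d\in D$ and $d'\in X\smallsetminus\mathbb Rd$, there is $t>0$ such that*
$$\|tu_n+d\|+\|tu_n-d\|<\|tv_n+d'\|+\|tw_n-d'\|\quad\text{for all large }n$$
*whenever $\|u_n\|=1$ and $(v_n),(w_n)$ are weakly null sequences in the unit ball with $\|v_n+w_n\|\to2$.*

*Proof.* Fix $d\in D$, $f\in D^*$ and $k\ge1$. Let $V(d,f,k)$ be the set of $N\in\mathcal N$ for which there are $t,\sigma>0$ such that
$$N(tu+d)+N(tu-d)-2tN(u)+\sigma\le N(tv+d')+N(tw-d')-tN(v+w)\tag{5}$$
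for all $u,v,w,d'$ of $\rho$-norm at most $k$ that satisfy
$$\rho(u)\ge1/k,\qquad |f(v)|,|f(w)|\le\sigma,\qquad |f(d')|\ge|f(d)|+1/k.$$
This set is open, since nearby norms satisfy the condition with the same $t$ and with $\sigma/2$.

For density, consider $N:=N_0+c|f|$ with $N_0$ regular and $c>0$. By convexity,
$$N_0(tu+d)+N_0(tu-d)-2tN_0(u)\le\big\langle d,\nabla N_0(u+d/t)-\nabla N_0(u-d/t)\big\rangle.$$
By (R3), we can fix $t$ so large that the right side is at most $c/k$ whenever $1/k\le\rho(u)\le k$. The left side of (5) is then at most $c/k+2c|f(d)|+\sigma$. By the triangle inequality for $N_0$, the right side of (5) is at least $2c|f(d')|-4ct\sigma$. Hence (5) holds as soon as $\sigma(1+4ct)\le c/k$.

A generic norm therefore lies in all the sets $V(d,f,k)$. Given $d\in D$ and $d'\notin\mathbb Rd$, choose $f\in D^*$ with $|f(d')|>|f(d)|$. Then choose $k$ so large that $|f(d')|\ge|f(d)|+1/k$, $\rho(d')\le k$ and $k^{-1}\|\cdot\|\le\rho\le k\|\cdot\|$. With the corresponding $t$ and $\sigma$, inequality (5) applies to $(u_n,v_n,w_n,d')$ for all large $n$. This gives (B). ∎

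In Sections 2.2–2.4 we assume that

$$\boxed{\ \|\cdot\|\text{ is regular and satisfies (A) and (B), and }T\colon X\to X\text{ is nonexpansive.}\ }$$

### 2.2 Fixed points at infinity

Call $(z_n)$ an *approximate fixed point sequence* if $z_n-Tz_n\to0$.

For $\lambda>0$, let $G_\lambda x$ be the fixed point of the strict contraction $z\mapsto(x+\lambda Tz)/(1+\lambda)$. Thus
$$z=G_\lambda x\quad\Longleftrightarrow\quad Tz-z=(z-x)/\lambda.\tag{6}$$
The mapping $G_\lambda$ is nonexpansive. Since $x=G_\lambda(x+\lambda(x-Tx))$, we have
$$\|G_\lambda x-x\|\le\lambda\|x-Tx\|.\tag{7}$$

The first part of the next lemma is the usual asymptotic centre argument. The second adapts a computation of Kohlberg and Neyman [12].

**Lemma 2.4.** *The following hold:*

1. *If $T$ has a bounded orbit or a bounded approximate fixed point sequence, then $\operatorname{Fix}T\ne\varnothing$.*
2. *For $x\in X$, $\lambda>0$ and $j\ge1$,*
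$$\frac{\|G_\lambda x-x\|}{\lambda}\le\frac{\|T^jx-x\|}{j}+\frac{(j+1)\|Tx-x\|}{\lambda}.$$

*Proof.* 1: Let $(z_n)$ be the sequence in question. The function $r(x):=\limsup\|x-z_n\|$ is continuous, convex and coercive, so it has a minimizer. If $x$ and $y$ are minimizers, then so is their midpoint. Applying (R2) to $x-z_n$ and $y-z_n$ along a suitable subsequence gives $x=y$. Since $r\circ T\le r$, the unique minimizer is fixed by $T$.

2: After a translation, $x=0$. Put $z:=G_\lambda0$, so that $Tz=(1+1/\lambda)z$. For every $y$,
$$(1+1/\lambda)\|z-Ty\|\le\|z-y\|+\|Ty\|/\lambda,$$
and therefore
$$\|z-Ty\|\le\|z-y\|+\frac{2\|Ty\|-\|z\|}{\lambda}.$$
Sum over $y=0,T0,\dots,T^{j-1}0$ and use $\|T^i0\|\le i\|T0\|$. This gives
$$\|z\|-\|T^j0\|\le\|z-T^j0\|\le\|z\|+\frac{j(j+1)\|T0\|-j\|z\|}{\lambda},$$
which rearranges to the assertion. ∎

Since $\|T^jx-x\|\le j\|Ty-y\|+2\|x-y\|$ for every $y$, we have
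$$\tau=0\quad\Longrightarrow\quad\|T^jx-x\|/j\to0.\tag{8}$$

Define the cone
$$\boxed{\ K(T):=\{u\in X:\ \langle Ty-y,Ju\rangle\ge0\text{ for all }y\in X\}.\ }$$
As in [16], its nonzero elements may be viewed as fixed points at infinity.

Call a bounded sequence $(u_n)$ *admissible* if $u_n-z_n/R_n\to0$ for some approximate fixed point sequence $(z_n)$ and some positive numbers $R_n\to\infty$. Part 1 of the next lemma is a Banach space version of [16, Theorem 5.1].

**Lemma 2.5.** *Suppose that $\tau=0$. Then the following hold:*

1. *If $(u_n)$ is admissible, then the weak cluster points of $(Ju_n)$ lie in $JK(T)$, and the strong cluster points of $(u_n)$ lie in $K(T)$.*
2. *If $(u_n)$ is admissible, $q\in K(T)$ and $s_n\in[0,1]$, then $(q+s_nu_n)$ is admissible.*
3. *Let $x\in X$. If $\|x_n\|\to\infty$ and $\|T^jx_n-x_n\|\le\|T^jx-x\|$ for all $j$ and $n$, then $(x_n/\|x_n\|)$ is admissible.*

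*Proof.* In the first two parts, let $z_n$ and $R_n$ be as in the definition.

1: Fix $y$. Nonexpansiveness gives
$$\big\langle(Ty-y)+(z_n-Tz_n),\ J\big((z_n-y)/R_n\big)\big\rangle\ge0.$$
By (R3), $\liminf\langle Ty-y,Ju_n\rangle\ge0$. Both assertions follow, because $J$ is bijective and norm-to-weak continuous.

2: Replacing $R_n$ by $R_n/(s_n+1/n)$ shows that $(s_nu_n)$ is admissible. So we may assume that $s_n=1$. Put
$$z_n':=G_{R_n}(z_n+R_nq),\qquad x_n:=(z_n'-z_n)/R_n.$$
By (7) and the nonexpansiveness of $G_{R_n}$, we have $\|x_n\|\le\|q\|+\|z_n-Tz_n\|$. By (6), $Tz_n'-z_n'=x_n-q$, so $\langle x_n-q,Jq\rangle\ge0$. Now (R1) gives $x_n\to q$. Hence $(z_n')$ is an approximate fixed point sequence, and $z_n'/R_n-(q+u_n)\to0$.

3: Put $R_n:=\|x_n\|$ and $z_n:=G_{R_n}x_n$. By (6) and Lemma 2.4(2), for every $j$,
$$\|z_n-Tz_n\|=\frac{\|z_n-x_n\|}{R_n}\le\frac{\|T^jx-x\|}{j}+\frac{(j+1)\|Tx-x\|}{R_n}.$$
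Let $n\to\infty$, then let $j\to\infty$ and use (8). ∎

**Fact 2.6 (Bruck [4]).** *In a reflexive strictly convex Banach space, the fixed point set of a nonexpansive self-mapping of the space, if nonempty, is closed and convex and is a nonexpansive retract of the space.*

We shall twice take the pointwise weak limit, along a free ultrafilter, of nonexpansive mappings whose values at $0$ are bounded. The limit exists by reflexivity. It is nonexpansive by weak lower semicontinuity of the norm.

**Lemma 2.7.** *If $\tau=0$, then $K(T)$ is a closed convex cone and a nonexpansive retract of $X$.*

*Proof.* The mappings $S_mx:=G_m(mx)/m$ are nonexpansive, and $S_m0\to0$ by Lemma 2.4(2) and (8). Thus $\limsup\|S_mx\|\le\|x\|$. Let $P$ be their weak ultrafilter limit. By Fact 2.6, it suffices to prove that $\operatorname{Fix}P=K(T)$.

By (6), the point $z_m:=mS_mx$ satisfies $Tz_m-z_m=S_mx-x$.

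If $x\in K(T)$, then $\langle S_mx-x,Jx\rangle\ge0$. So $S_mx\to x$ by (R1), and $Px=x$.

Conversely, if $Px=x$, then $\langle S_mx-x,Jx\rangle\to0$ along a subsequence. Along it, $S_mx\to x$ by (R1), so $z_m-Tz_m\to0$ and $z_m/m\to x$. Lemma 2.5(1) gives $x\in K(T)$. ∎

### 2.3 Rigidity

We use Preiss's mean value theorem in the following form.

**Fact 2.8 (Preiss [15]).** *If $X^*$ is separable and $F\colon X\to\mathbb R$ is Lipschitz, then, for all $y,h\in X$,*
$$F(y+h)-F(y)\le\sup\{\langle h,F'(x)\rangle:\ F\text{ is Fréchet differentiable at }x\}.$$

The next lemma treats the case in which the limiting inequality behind Lemma 2.5(1) is an equality for every $y$.

**Lemma 2.9.** *Suppose that $T\ne\operatorname{Id}$. Let $(z_n)$ be an approximate fixed point sequence with $\|z_n\|\to\infty$ and $u_n:=z_n/\|z_n\|\rightharpoonup u$. Assume that*
$$\langle Ty-y,Ju_n\rangle\to0\quad\text{for every }y\in X.\tag{9}$$
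*Then $u\ne0$, and $T(y+su)=Ty+su$ for all $y\in X$ and $s\in\mathbb R$.*

*Proof.* For $y\in X$ and $t>0$, the vector
$$v_n(y,t):=\frac{T(y+tu_n)-Ty}{t}$$
lies in the unit ball. With $R_n:=\|z_n\|$, we have
$$\begin{aligned}
R_n-\langle T(y+tu_n),Ju_n\rangle&\le\|z_n-T(y+tu_n)\|\\
&\le\|(R_n-t)u_n-y\|+o(1)\\
&=R_n-t-\langle y,Ju_n\rangle+o(1).
\end{aligned}$$
The last step uses the mean value theorem and (R3). Rearranging gives
$$t\langle v_n(y,t),Ju_n\rangle\ge t-\langle Ty-y,Ju_n\rangle-o(1).$$
By (9) and then (R2),
$$\langle v_n(y,t),Ju_n\rangle\to1\qquad\text{and}\qquad v_n(y,t)-u_n\rightharpoonup0.\tag{10}$$

*Translation invariance.* Let $g\in X^*$ and $F:=g\circ(T-\operatorname{Id})$. By (10), $F(y+tu_n)-F(y)\to0$ for all $y$ and all $t>0$. If $F$ is Fréchet differentiable at $y$, then this difference equals $t\langle u_n,F'(y)\rangle+o(t)$, uniformly in $n$. Letting $n\to\infty$ and then $t\downarrow0$ gives $\langle u,F'(y)\rangle=0$.

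Fact 2.8, applied to $F$ and $-F$, shows that $F(y+su)=F(y)$ for all $y$ and $s$. Since $g$ is arbitrary, $T(y+su)=Ty+su$.

*The limit is nonzero.* Suppose that $u=0$. Let $y\in X$ and $d\in D$, and put $d':=T(y+d)-Ty$. Assume that $d'\notin\mathbb Rd$, and take $t$ from (B). By (10), the sequences
$$v_n:=v_n(y+d,t),\qquad w_n:=v_n(y,t)$$
are weakly null and satisfy $\|v_n+w_n\|\to2$. However,
$$\begin{aligned}
\|tv_n+d'\|&=\|T(y+d+tu_n)-Ty\|\le\|tu_n+d\|,\\
\|tw_n-d'\|&=\|T(y+tu_n)-T(y+d)\|\le\|tu_n-d\|.
\end{aligned}$$
This contradicts (B). Hence $d'\in\mathbb Rd$, and nonexpansiveness gives
$$T(y+d)-Ty\in[-1,1]\,d.\tag{11}$$
By continuity, (11) holds for all $d\in X$.

Write $Tx-T0=\alpha(x)x$ for $x\ne0$. If $x$ and $y$ are linearly independent, then $\alpha(x)x-\alpha(y)y\in\mathbb R(x-y)$ by (11), so $\alpha(x)=\alpha(y)$. Thus $\alpha$ is constant, and $T=\alpha\operatorname{Id}+T0$. Since $z_n-Tz_n\to0$ and $\|z_n\|\to\infty$, we get $\alpha=1$ and $T0=0$. This contradicts $T\ne\operatorname{Id}$. ∎

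These lemmas lead to the main result of this section.

**Theorem 2.10.** *If $\tau=0$ and $T\ne\operatorname{Id}$, then $K(T)$ is contained in a line.*

*Proof.* Let $\mathcal C$ be the family of closed convex cones $C\ne X$ that are nonexpansive retracts of $X$. Since $J$ is onto and $T\ne\operatorname{Id}$, we have $K(T)\ne X$. So $K(T)\in\mathcal C$ by Lemma 2.7.

Let $C\in\mathcal C$, let $P$ be a nonexpansive retraction onto $C$, and put $L:=C\cap(-C)$.

**Step 1: $\dim L\le1$.** We first check that $K(P)=C$. If $u\in C$, then the points $nu$ are fixed by $P$, so $u\in K(P)$ by Lemma 2.5(1). If $u\in K(P)$, then $\|Pu\|\le\|u\|$ and $\langle Pu-u,Ju\rangle\ge0$, so $Pu=u$ by (R1).

Since $J$ is an odd bijection, it follows that
$$J(L)=\{\varphi\in X^*:\ \langle Py-y,\varphi\rangle=0\text{ for all }y\}.\tag{12}$$

Suppose that $L$ is infinite-dimensional. Being a closed subspace of a reflexive space, it contains a weakly null sequence of unit vectors $u_n$. By (12), Lemma 2.9 applies to $P$ and $z_n=nu_n$, and it gives a contradiction. Hence $\dim L<\infty$.

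By (12), $J(L)$ is a linear subspace. Restriction to $L$ is injective on it, because $\langle x,Jx\rangle=\|x\|^2$. So $J(L)$ is finite-dimensional. If $L$ contained linearly independent vectors $q$ and $u$, then (A) would fail for the constant sequence $u_n=u$.

**Step 2: enlarging $L$.** Suppose that $C$ is not contained in a line. The connected set $X\smallsetminus L$ meets both $C$ and its complement, so it meets the boundary of $C$. By the Bishop–Phelps theorem [2], the support points of $C$ are dense in its boundary. Hence there are $p\in C\smallsetminus L$ and $f\in X^*\smallsetminus\{0\}$ with $f(p)=\sup f(C)=0$.

The sets $C-np$ increase with $n$. The closed convex cone
$$C':=\overline{C+\mathbb Rp}=\overline{\textstyle\bigcup_{n\ge1}(C-np)}$$
lies in $\{f\le0\}$, so $C'\ne X$.

The mapping $x\mapsto P(x+np)-np$ is a nonexpansive retraction onto $C-np$ that fixes $0$. The weak ultrafilter limit of these mappings takes values in $C'$ and fixes a dense subset of $C'$. It is therefore a nonexpansive retraction onto $C'$.

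Thus $C'\in\mathcal C$, the cone $C'$ is not contained in a line, and $C'\cap(-C')\supseteq L+\mathbb Rp$. Repeating the construction once more produces $C''\in\mathcal C$ with $\dim(C''\cap(-C''))\ge2$. This contradicts Step 1. ∎

### 2.4 The trichotomy and cosmic convergence

By Lemmas 2.1–2.3, our standing assumptions on the norm hold generically.

**Theorem 2.11 (main result).** *Let $X$ be reflexive. For a generic norm on $X$, every nonexpansive $T\colon X\to X$ satisfies exactly one of the following:*

1. *$\operatorname{Fix}T\ne\varnothing$, and all orbits are bounded.*
2. *$\operatorname{Fix}T=\varnothing$ and $\tau=0$. There is a unit vector $q$ such that $K(T)=\mathbb R_+q$ and, for every $x\in X$,*
$$\|T^nx\|\to\infty,\qquad T^nx/n\to0,\qquad Q_n(x)\to q.$$
*Moreover, every approximate fixed point sequence satisfies $\|z_n\|\to\infty$ and $z_n/\|z_n\|\to q$.*
3. *$\tau>0$, and there is a unit vector $q$ such that $T^nx/n\to\tau q$, and hence $Q_n(x)\to q$, for every $x\in X$.*

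*All these limits are strong.*

*Proof.* If $T$ has a fixed point, then all orbits are bounded.

Suppose that $\tau>0$. By the theorem of Kohlberg and Neyman [12], there is $f\in X^*$ of norm one with
$$\lim f(T^nx)/n=\lim\|T^nx\|/n=\tau\quad\text{for all }x.$$
With $q:=J^{-1}f$, property (R1) gives $T^nx/n\to\tau q$.

It remains to treat the case $\operatorname{Fix}T=\varnothing$ and $\tau=0$. Write $K:=K(T)$. By Lemma 2.4(1), all orbits are unbounded and all approximate fixed point sequences tend to infinity in norm. By (8), $T^nx/n\to0$.

**Step 1: $K\ne\{0\}$.** Take an approximate fixed point sequence $(z_n)$ and put $u_n:=z_n/\|z_n\|$. After passing to a subsequence, $u_n\rightharpoonup u$ and $Ju_n\rightharpoonup\varphi$. By Lemma 2.5(1), $\varphi\in JK$, so we are done if $\varphi\ne0$.

If $\varphi=0$, then Lemma 2.9 shows that $u\ne0$ and that $(z_n+R_nu)$ is an approximate fixed point sequence for any choice of $R_n$. With $R_n:=n\|z_n\|$, Lemma 2.5(1) gives $u\in K$.

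By Theorem 2.10, there is thus a unit vector $q$ with $\mathbb R_+q\subseteq K\subseteq\mathbb Rq$.

**Step 2: admissible sequences are relatively compact, and their cluster points lie in $K$.** Let $(u_n)$ be admissible. By Lemma 2.5(1), it suffices to show that $\operatorname{dist}(u_n,\mathbb Rq)\to0$.

If not, pass to a weakly convergent subsequence along which this distance has a positive lower bound. For all $s_n\in[0,1]$, the sequence $(q+s_nu_n)$ is admissible by Lemma 2.5(2). So the weak cluster points of $(J(q+s_nu_n))$ lie in $JK\subseteq\mathbb R\,Jq$. This contradicts (A).

**Step 3: the orbits.** Let $x_n:=T^nx$, and take any subsequence with $\|x_{n_k}\|\to\infty$. At least one exists. By Lemma 2.5(3) and Step 2, the sequence $(Q_{n_k}(x))$ is relatively compact, with cluster points in $K\cap\{q,-q\}$.

If $-q\in K$, then $\langle x_n,Jq\rangle$ is constant in $n$. This gives $\langle Q_{n_k}(x),Jq\rangle\to0$, which is impossible. Hence $K=\mathbb R_+q$ and $Q_{n_k}(x)\to q$.

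In particular, $\langle x_{n_k},Jq\rangle\to\infty$. The full sequence $(\langle x_n,Jq\rangle)$ is nondecreasing because $q\in K$. Therefore
$$\|x_n\|\ge\langle x_n,Jq\rangle\to\infty.$$
The preceding argument now applies to the whole orbit and gives $Q_n(x)\to q$.

Finally, if $(z_n)$ is an approximate fixed point sequence, then $(z_n/\|z_n\|)$ is admissible. It converges to $q$ by Step 2. ∎

In case 2, every method that drives the residual to zero therefore escapes in the same direction. The theorem also yields a Fredholm-type alternative, whose two consequences in part 2 below are false for the usual norm of $\ell^2$.

**Corollary 2.12.** *For the norms of Theorem 2.11, the following hold for every nonexpansive $T\colon X\to X$:*

1. *At each $b\in\overline{\operatorname{ran}}(\operatorname{Id}-T)\smallsetminus\operatorname{ran}(\operatorname{Id}-T)$, the set $\overline{\operatorname{ran}}(\operatorname{Id}-T)$ has exactly one supporting functional of norm one.*
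2. *If $\operatorname{Id}-T$ has dense range, then it is onto. If $T$ is linear, then $\operatorname{Id}-T$ has closed range.*
3. *If $S$ is nonexpansive and commutes with $T$, and both mappings fall under case 2, then they have the same cosmic limit.*

*Proof.* 1: The mapping $T+b$ falls under case 2. Hence
$$JK(T+b)=\{\varphi\in X^*:\ \langle y-Ty-b,\varphi\rangle\le0\text{ for all }y\}$$
is a ray.

2: Under either hypothesis, $\overline{\operatorname{ran}}(\operatorname{Id}-T)$ is a linear subspace. The cone in part 1 would then be a linear subspace as well, so no such $b$ exists.

3: The points $x_n:=S^nx$ satisfy the hypothesis of Lemma 2.5(3) for $T$. So the cosmic limit of $S$ lies in $K(T)$. ∎

### 2.5 The role of reflexivity

We now drop the standing assumptions. The following construction is essentially that of Kohlberg and Neyman [12].

**Example 2.13.** Let $\|\cdot\|\in\mathcal N$, and let $f\in X^*$ have norm one. Choose unit vectors $e_k$ with $\sum_k(1-f(e_k))\le1/2$, and define
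$$\gamma(s):=\int_0^se_{\lceil r\rceil}\,dr,\qquad Tx:=\gamma(|f(x)|+1).$$
Then $T$ is nonexpansive. Since $s-\frac12\le f(\gamma(s))\le\|\gamma(s)\|\le s$, we have
$$f(Tx)\ge|f(x)|+\tfrac12\qquad\text{and}\qquad f(Tx)\ge\|Tx\|-\tfrac12.$$
Consequently $\operatorname{Fix}T=\varnothing$, $\|T^nx\|\to\infty$ and $f(Q_n(x))\to1$.

(a) If $X$ is not reflexive, then by James's theorem [10] we can choose $f$ that does not attain its norm. Then $(Q_n(x))$ has no cluster point, even in the weak topology.

(b) If the norm is not strictly convex, choose $f$ that equals $1$ at two distinct unit vectors. Let $(e_k)$ alternate between them on blocks of rapidly increasing length. Then $Q_n(0)=(e_1+\dots+e_n)/n$ does not converge.

For $0<\varepsilon<1$, the norm $\max\{(1-\varepsilon)\|\cdot\|,|f|\}$ is not strictly convex. By (b), the exceptional norms are dense, so "generic" in Theorem 2.11 cannot be strengthened to "open and dense". Part (a) gives the converse of that theorem.

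**Theorem 2.14.** *For a separable infinite-dimensional Banach space $X$, the following are equivalent:*

1. *$X$ is reflexive.*
2. *For a generic equivalent norm, every fixed-point free nonexpansive $T\colon X\to X$ and every $x\in X$, we have $\|T^nx\|\to\infty$ and $(Q_n(x))$ converges strongly.*
3. *At least one equivalent norm has the property in 2.*

*Proof.* 1⇒2 is Theorem 2.11. 2⇒3 is Baire's theorem. 3⇒1 follows from Example 2.13(a). ∎

### 2.6 Conclusion

Among separable infinite-dimensional Banach spaces, nonreflexivity is the only obstruction to cosmic convergence that survives renorming. In a reflexive space with a generic norm, the fixed-point free case looks like the one-dimensional case treated in [1]: all orbits leave every bounded set, and they do so in one common direction.

Two questions remain open. The category argument uses separability throughout, and we do not know which nonseparable spaces admit such norms. We also do not know whether, for a generic norm, the iterates of every averaged mapping *with* a fixed point converge strongly. Lemma 2.9 needs approximate fixed points arbitrarily far from the origin, so it does not address that case.
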